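\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{Division Can Beat Rank: Rectangular Matrix Multiplication over $\F_q$, and Block Programs over Every Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Division Can Beat Rank}
\institute{}
\maketitle

\begin{abstract}
Rudich and Rousseau showed that a program with integer constants needs at least 22 multiplications to multiply two $3\times3$ grids of blocks, and the bound has since been raised to 23.
These bounds pass from rank to programs by a reduction that assumes the programs never divide.
Strassen proved in 1973 that division never helps to compute a bilinear map, provided that the field of constants is infinite and the inputs commute.

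We show that neither hypothesis can be dropped.
Over every finite field $\F_q$, with the inputs treated as indeterminates and $p\ge \ell16^\ell$, multiplying a $2\times\ell$ matrix by an $\ell\times p$ matrix takes at least $(\ell+\frac12\ell^{1/q})p$ multiplications without division, and only $(\ell+O(\log^3\ell))p$ with one division.
For some other bilinear maps over $\F_2$, one division lowers the cost by a factor of $\frac32-\eps$.
Over every field, including $\mathbb{C}$, some bilinear maps can be computed on generic blocks of every size $m\ge2$ with a total number of multiplications and inversions that is below their rank by a small constant factor.
All of the examples are large, and they leave the $3\times3$ case with division open.
\end{abstract}

\section{Introduction}

Fast matrix multiplication began with a program that multiplies two $2\times2$ grids of blocks using 7 block multiplications~\cite{strassen69}.
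For $3\times3$ grids, Laderman found a program with 23~\cite{laderman}.
In 2026, Rudich and Rousseau used Wang's table of restricted problems~\cite{wang} to show that integer constants require at least 22~\cite{rr}, and Tomar then closed the gap at 23~\cite{tomar,trr}.

The hard part of these proofs is a bound on \emph{rank} over $\F_2$.
The conclusion covers arbitrary programs because of a reduction that goes back to Hopcroft and Kerr~\cite{hk} and is formalized in~\cite{rr}: a program that works on blocks uses at least as many multiplications as the rank of its problem.
The programs in question can add, subtract, scale and multiply.
We ask whether the reduction survives when they can also divide.

There is a classical reason to expect that it does.
Strassen showed that division can be removed at no cost from any program for a bilinear map, if the inputs commute and the constants come from an infinite field~\cite{strassen73}.
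Both hypotheses fail in the setting of~\cite{rr}, where blocks do not commute and the bound is proved over $\F_2$.
Kaminski and Bshouty noted in 1989 that the case of finite fields was unknown~\cite{kb}.
Hrube\v{s} and Wigderson asked whether division can be removed from noncommutative programs even at polynomial cost~\cite{hw}.
We know of no earlier bilinear map over a field for which division was shown to save a single step, in either setting.

This paper gives such maps in both settings:
(1) over every finite field, one division lowers the cost of matrix multiplication in suitable rectangular formats;
(2) over every finite field, one division saves a constant factor for some bilinear maps;
and (3) over every field, some programs that work on generic blocks cost less than the rank of their problem.
The last two results rest on a shrinking lemma, which says that many independent copies of a problem can be restricted to very few inputs and outputs while keeping almost all of their rank.

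\section{Background}

\subsection{Decompositions}

We identify a bilinear map with a trilinear form $T(a,b,z)$, in which the coefficient of $z_k$ is output $k$.
A \emph{decomposition} of length $r$ is an identity
\[ T(a,b,z)=\sum_{\lambda=1}^r w_\lambda(z)\,u_\lambda(a)\,v_\lambda(b) \]
with linear forms $u_\lambda,v_\lambda,w_\lambda$.
The \emph{rank} $R_1(T)$ is the least length of a decomposition over the field $F$ under discussion.
We define $R_2(T)$ in the same way, but with terms of the shape $w(z)\bigl(u(a)v(b)+u'(a)v'(b)\bigr)$.

We write $T^{\oplus h}$ for the sum of $h$ copies of $T$ in disjoint variables.
We write $T\le S$ if $T$ arises from $S$ by applying a linear map to each of the three arguments.
Every bilinear map is the product of a matrix, ranging over a linear subspace, with one column.
So all our examples are matrix multiplications, restricted in the manner of Wang's table.

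\subsection{Programs}
\label{sec:programs}

A \emph{program} is a list of steps.
A step loads an input or a constant, adds or subtracts two earlier values, scales one by a constant, multiplies two, or inverts one.
The constants come from a field $F$ or from $\Z$.
The \emph{cost} is the number of multiplication and inversion steps.
A program with no inversion is \emph{division-free}.

A program \emph{works on numbers} if, when its inputs are commuting indeterminates, it never inverts the zero rational function and its outputs are correct.
This is the model of Strassen's theorem.

A program \emph{works on blocks} if, for every $m\ge2$, it is defined on a nonempty Zariski-open set of inputs whose entries are $m\times m$ matrices over the algebraic closure $\bar F$, and it is correct wherever it is defined.
For integer constants we take $\bar F=\mathbb{C}$, and such a program is then defined on almost all real blocks.

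We use two standard facts, each proved by keeping only the terms of degree at most 2 in every step.

\textbf{(1)} A division-free program that works on blocks yields a decomposition, with the same ring of constants, whose length is at most its cost~\cite{hk,rr}.

\textbf{(2)} A division-free program of cost $r$ that works on numbers yields a \emph{quadratic algorithm} with $r$ products~\cite{strassen73}.
This means that every output is a linear combination of products $P_\lambda Q_\lambda$, $1\le\lambda\le r$, where $P_\lambda$ and $Q_\lambda$ are linear forms in all the inputs.

\section{What Is Claimed and How It Is Proved}

\begin{theorem}\label{thm:mm}
Let $\ell\ge2$ and $p\ge\ell16^\ell$, and consider the product of a $2\times\ell$ matrix and an $\ell\times p$ matrix.
Among programs with constants in $\F_q$ that work on numbers,
\begin{itemize}
\item[(a)] every division-free program costs at least $(\ell+\frac12\ell^{1/q})p$;
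\item[(b)] some program with one inversion costs $(\ell+O(\log^3\ell))p$, where the implied constant is absolute.
\end{itemize}
Both statements also hold, with $q=2$, for programs with integer constants that work on blocks.
\end{theorem}

So for every $q$, division helps once $\ell$ is large.
The last sentence of the theorem shows that the reduction of~\cite{rr} from programs to decompositions fails for some matrix formats as soon as an inversion step is allowed.

\begin{theorem}\label{thm:factor}
For every $q$ and $\eps>0$ there are a bilinear map over $\F_q$ and a number $r\ge1$ such that, among programs that work on numbers, some program with one inversion costs at most $r$, while every division-free program costs at least $\bigl(\frac{2q-1}{2q-2}-\eps\bigr)r$.
\end{theorem}

\begin{theorem}\label{thm:blocks}
Over every field $F$ there are bilinear maps of arbitrarily large rank $R$ that are computed by programs that work on blocks and cost at most $(1-\frac1{14000})R$.
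In characteristic 0, the coefficients of the maps and the constants of the programs can be taken to be integers, with the rank still measured over $F$.
\end{theorem}

\noindent\textbf{Important Detail:}
Strassen's proof expands a program around an input at which it is defined, and it applies whenever some such input has all its entries in $F$.
Any example over a field must therefore be undefined at all of these inputs.
Our programs over $\F_q$ in Theorems~\ref{thm:mm} and~\ref{thm:factor} are defined on generic inputs from extension fields, but not on inputs from $\F_q$ itself.
The programs of Theorem~\ref{thm:blocks} are not defined on $1\times1$ blocks.

\medskip
The three proofs share one plan.
A program that can divide may use its own inputs as extra constants: over $\F_q$ an input behaves like a transcendental number, and two input blocks behave like noncommuting numbers.
We find decompositions that become shorter with such constants.
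Each multiplication by one of them now costs a step, so we must also make those multiplications rare.
Section~\ref{sec:mm} does this explicitly for matrix multiplication.
Section~\ref{sec:restricted} does it in general and proves Theorem~\ref{thm:factor}.
Section~\ref{sec:blocks} proves Theorem~\ref{thm:blocks}.
No step relies on computer search.

\section{Matrix Multiplication}
\label{sec:mm}

In this section $A$ is $2\times\ell$, $B$ is $\ell\times p$, and the trilinear form is $\sum A_{ji}B_{ik}Z_{jk}$.

\subsection{Programs without Division}

\begin{lemma}\label{lem:rank}
The rank of this form over $\F_q$ is at least $(\ell+\ell^{1/q})p$.
\end{lemma}

\begin{proof}
Read a decomposition of length $r$ as an algorithm for $A^\top Z$.
It gives linear maps $u$ and $w$ into $\F_q^r$, and a linear map $V$ from $\F_q^r$, with $V(u(A)w(Z))=A^\top Z$, where vectors are multiplied coordinatewise.
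The map $w$ is injective and $V$ is surjective.
Write $\dim\ker V=r-\ell p=\kappa p$.
A product of subspaces will mean the span of the products of their elements.

Extend scalars to $\F_{q^2}$ and pick $s\notin\F_q$.
Let $\cA_s$ be the image under $u$ of the matrices with rows $x$ and $sx$.
Let $\cZ$ be the image under $w$ of the matrices with rows $-sy$ and $y$, so that $\dim\cZ=p$.
If $A$ has rows $x,s'x$ and $Z$ has rows $-sy,y$, then $A^\top Z=(s'-s)x^\top y$.
Since $s^q\ne s$, this gives
\[ \dim\cA_s\cZ\le\kappa p,\qquad \dim\cA_{s^q}\cY\ge\ell\dim\cY\quad\text{for every subspace }\cY\subseteq\cZ. \]
For $x\in\F_q^\ell$, the $q$-th power of $u(x,sx)$ is $u(x,s^qx)$, because $u$ has coefficients in $\F_q$.
Hence $\cA_{s^q}\subseteq\cA_s^q$.

We finish with Petridis's argument~\cite{petridis}.
Choose a nonzero $\cY\subseteq\cZ$ that minimizes $\kappa'=\dim\cA_s\cY/\dim\cY$, so $\kappa'\le\kappa$.
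We claim that $\dim\cC\cA_s\cY\le\kappa'\dim\cC\cY$ for every subspace $\cC$.
This holds for $\cC=0$.
Now add one vector $c$ to $\cC$, and put $\cY'=\{y\in\cY:cy\in\cC\cY\}$.
Then $\dim\cC\cY$ grows by exactly $\dim\cY-\dim\cY'$.
Since $c\cA_s\cY'\subseteq\cC\cA_s\cY$, the left side grows by at most
\[ \dim\cA_s\cY-\dim\cA_s\cY'\le\kappa'(\dim\cY-\dim\cY'). \]
This proves the claim.
Applying it to the powers of $\cA_s$ gives $\ell\dim\cY\le\dim\cA_s^q\cY\le\kappa^q\dim\cY$, so $\kappa\ge\ell^{1/q}$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:mm}(a)]
For integer constants on blocks, use fact (1) of Section~\ref{sec:programs}, reduce modulo 2, and apply Lemma~\ref{lem:rank}.

Over $\F_q$, take a quadratic algorithm $AB=\sum_{\lambda=1}^r W_\lambda P_\lambda Q_\lambda$, with constant matrices $W_\lambda$.
Choose a maximal set $I$ of products, and one factor of each, say $P_\lambda$, such that the forms $P_\lambda(0,B)$, $\lambda\in I$, are independent.
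There is then a linear map $\phi$ with $P_\lambda(A,\phi A)=0$ for all $\lambda\in I$.

Suppose $|I|<\ell p$.
Some $B_0\ne0$ has $P_\lambda(0,B_0)=0$ for all $\lambda\in I$.
By maximality, both factors of every other product also vanish at $(0,B_0)$.
Differentiating the algorithm in this direction gives $AB_0=\sum_{\lambda\in I}W_\lambda P_\lambda(A,B)Q_\lambda(0,B_0)$.
Setting $B=\phi A$ shows that $AB_0=0$ for every $A$, which is false.
So $|I|=\ell p$.

Now replace $B$ by $B+\phi A$ and keep the terms that are bilinear in $A$ and $B$.
The left side is again $AB$.
Each product in $I$ contributes one term of a decomposition, and each other product at most two.
So the rank is at most $\ell p+2(r-\ell p)$, and Lemma~\ref{lem:rank} gives the bound.
\qed
\end{proof}

\subsection{A Program with One Division}

Let $n=2\ell$ and $d=\lfloor\log_2n\rfloor+1$.
Take the vector of length $n$ whose $i$-th entry is the exponent of 2 in $i$, and let $\Lambda$ be the set of its rearrangements.
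Let $\Lambda^+$ be the set of vectors obtained by adding 1 to one entry of a member of $\Lambda$.
Put $E=\Lambda\cup\Lambda^+$ and $p_0=|\Lambda|$.
All entries of members of $E$ are at most $d$.
We prove four facts, working over $\mathbb{Q}(t)$.

\textbf{(1)} \emph{We have $p_0\le16^\ell$ and $|E|\le(2d+1)p_0$.}
The entries of a member of $\Lambda$ add up to less than $n$, so $p_0\le\binom{2n}{n}\le16^\ell$.
Let $n_a$ be the number of its entries equal to $a$.
In the range from 1 to $\lfloor n/2^a\rfloor$ there are $n_a$ odd numbers and $n_{a+1}$ numbers congruent to 2 modulo 4, so $n_a\le2n_{a+1}+1$.
Raising an entry equal to $a$ produces $p_0n_a/(n_{a+1}+1)\le2p_0$ distinct vectors, and there are $d$ choices of $a$.

\medskip
For $0\le a\le d$, define
\[ N_a(x)=\prod_{0\le i<a}\frac{x-t^i}{t^a-t^i},\qquad \Delta=\prod_{0\le i<d}(t^d-t^i). \]
The value $N_a(t^b)$ is a Gaussian binomial coefficient.
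It is 0 for $b<a$, is 1 for $b=a$, and lies in $\Z[t]$ with degree $a(b-a)$ for $b\ge a$.
The monic polynomial $\Delta$ has degree $d^2$ and is a multiple of the denominator of every $N_a$.
So for $0\le b\le d$, the product $\Delta N_a'(t^b)$ lies in $\Z[t]$ and has degree at most $2d^2$.

For $e\in E$, put $N_e=\prod_\nu N_{e_\nu}(x_\nu)$, and let $c_e$ be the point with coordinates $t^{e_\nu}$.
Put $L_e=N_e$ for $e\in\Lambda^+$, and $L_e=N_e-\sum_{e'\in\Lambda^+}N_e(c_{e'})N_{e'}$ for $e\in\Lambda$.

\textbf{(2)} \emph{Every $f$ in the span of the $N_e$, $e\in E$, satisfies $f=\sum_{e\in E}f(c_e)L_e$.}
Indeed $N_e(c_e)=1$, and $N_e(c_k)=0$ unless $e\le k$ in every entry.
So for $e,k\in E$, the value $L_e(c_k)$ is 1 if $e=k$ and 0 otherwise.

\textbf{(3)} \emph{For $e\in E$ and $k\in\Lambda$, the quantities $N_k(c_e)$, $\Delta\,\partial_\nu N_e(c_k)$ and $\Delta\,\partial_\nu L_e(c_k)$ lie in $\Z[t]$ and have degree at most $4d^2$.}
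The first is 0, 1 or some $N_a(t^{a+1})$, so its degree is less than $d$.
The second is
\[ \Delta N'_{e_\nu}(t^{k_\nu})\prod_{\mu\ne\nu}N_{e_\mu}(t^{k_\mu}). \]
If it is nonzero, then $k_\mu\ge e_\mu$ for all $\mu\ne\nu$.
The entries of $e$ add up to at least as much as those of $k$, so $\sum_{\mu\ne\nu}(k_\mu-e_\mu)\le e_\nu-k_\nu\le d$.
The product over $\mu$ thus has degree at most $d^2$, and the whole has degree at most $3d^2$.
The bound for $L_e$ follows from its definition.

\medskip
Now let $B$ have $p_0$ columns, indexed by $\Lambda$, and index the $n$ variables $x_\nu$ by the positions $\nu=(j,i)$ of $A$.
Put $\alpha(x)=\sum A_{ji}x_{ji}$.
For $k\in\Lambda$ and $e\in E$, define the products
\[ M_{ik}=\alpha(c_k)B_{ik},\qquad H_{je}=\alpha(c_e)\sum_{i,k}\Delta\,\partial_{ji}L_e(c_k)\,B_{ik}. \]

\textbf{(4)} \emph{For $j\in\{1,2\}$ and $k'\in\Lambda$,}
\begin{equation}\label{eq:mm}
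\Delta\,(AB)_{jk'}=\sum_{e\in E}N_{k'}(c_e)H_{je}-\sum_{i,k}\Delta\,\partial_{ji}N_{k'}(c_k)\,M_{ik}.
\end{equation}
Since $xN_a$ is a combination of $N_a$ and $N_{a+1}$, fact (2) applies to $f=\alpha N_{k'}$.
The product rule therefore gives
\[ A_{ji}N_{k'}(c_k)=\sum_{e\in E}\alpha(c_e)N_{k'}(c_e)\,\partial_{ji}L_e(c_k)-\alpha(c_k)\,\partial_{ji}N_{k'}(c_k). \]
The left side is $A_{ji}$ for $k=k'$, and 0 for the other $k\in\Lambda$.
Multiplying by $\Delta B_{ik}$ and summing over $i$ and $k$ gives~\eqref{eq:mm}.

\begin{proof}[of Theorem~\ref{thm:mm}(b)]
Identity~\eqref{eq:mm} holds over $\Z[t]$.
Over $\F_q$, set $t=A_{11}$; then $\Delta\ne0$ because it is monic.
For integer constants set $t=2$; then~\eqref{eq:mm} holds on blocks, because entries of $A$ always stand to the left of entries of $B$.
Compute $\Delta^{-1}$ once.

By Horner's rule, a linear combination of known values, with coefficients in $\Z[t]$ of degree at most $4d^2$, costs at most $4d^2$ multiplications, however many terms it has.
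We need $|E|$ such combinations for the values $\alpha(c_e)$, another $2|E|$ for the sums inside the $H_{je}$, and $2p_0$ for~\eqref{eq:mm}.
The $M_{ik}$ cost $\ell p_0$, the $H_{je}$ cost $2|E|$, and multiplying the outputs by $\Delta^{-1}$ costs $2p_0$.
By fact (1) above, the total is $(\ell+O(d^3))p_0$.

For general $p$, handle the columns in groups of $p_0$.
Fewer than $16^\ell$ columns remain, and the naive method handles them with at most $2\ell16^\ell\le2p$ multiplications.
\qed
\end{proof}

\section{Restricted Problems}
\label{sec:restricted}

\subsection{Paying for Constants}

\begin{lemma}\label{lem:pay}
Suppose a bilinear map with $n$ inputs and outputs in total has a decomposition of length $r$ whose coefficients are linear combinations, with constant weights, of values $c_1,\dots,c_s$ that a program has already computed.
Suppose that either all values commute, or the forms $v_\lambda$ have constant coefficients.
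Then the program can finish at an additional cost of at most $r+sn$.
\end{lemma}

\begin{proof}
Multiply every input on the left by every $c_i$.
All the forms $u_\lambda(a)$ and $v_\lambda(b)$ are now free, so compute their $r$ products.
Each output equals $\sum_ic_iP_i$, where each $P_i$ is a free combination of these products.
In the noncommuting case every $c_i$ stands to the left of the inputs, so no factors need to be exchanged.
\qed
\end{proof}

Extra constants are therefore almost free for a problem whose rank is much larger than its number of inputs and outputs.

\subsection{Shrinking a Direct Sum}

For a bilinear map $E$ and subspaces $Y'$ and $Z'$, let $E(Y',Z')$ be the span of the values of $E$ on $Y'\times Z'$.

\begin{lemma}\label{lem:saturate}
For every field $F$ and integer $\theta\ge1$ there is a $\sigma$ with the following property.
Every bilinear map $E:Y\times Z\to W$ between finite-dimensional spaces has subspaces $Y_1,Z_1$ of dimension at most $\dim W/\theta+\sigma$, and subspaces $Y_0,Z_0$ of codimension at most $\sigma$, with $E(Y_0,Z_0)\subseteq E(Y_1,Z_1)$.
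\end{lemma}

\begin{proof}
Choose an integer $\tau$ and an extension $F'/F$ of degree $e$ with $|F'|>2\tau^2$ and $\tau>2\theta e$.
This is possible because $e=O(\log\tau)$ suffices for the first condition.
Put $\sigma=e\tau$.

Choose $Y_2$ and $Z_2$ to maximize $\dim E(Y_2,Z_2)-\theta(\dim Y_2+\dim Z_2)$.
The maximum is nonnegative, so both have dimension at most $\dim W/\theta$.
Let $\bar E$ be $E$ modulo $E(Y_2,Z_2)$.
By maximality, $\dim\bar E(Y_3,Z_3)\le2\theta\sigma<\tau^2$ for all $Y_3,Z_3$ of dimension at most $\sigma$.

Any vectors $y_1,\dots,y_\tau$ and $z_1,\dots,z_\tau$ with coordinates in $F'$ lie in the $F'$-spans of such $Y_3$ and $Z_3$.
So the $\tau^2$ vectors $\bar E(y_i,z_j)$ are always dependent.
Their $\tau^2\times\tau^2$ minors have degree $2\tau^2<|F'|$ in these coordinates, so they vanish as polynomials.
Cramer's rule gives a polynomial identity
\[ \sum_{i,j}\mu_{ij}\,\bar E(y_i,z_j)=0, \]
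where the $\mu_{ij}$ have degree less than $2\tau^2$ and, after renumbering, $\mu_{11}\ne0$.
Fix a point over $F'$ at which $\mu_{11}$ does not vanish, and fix $Y_3$ and $Z_3$ for that point.

Differentiate the identity at this point, with respect to $y_1$ in a direction $y\in Y$ and with respect to $z_1$ in a direction $z\in Z$.
This shows that
\[ \mu_{11}\bar E(y,z)+\sum_j(\partial_z\mu_{1j})\bar E(y,z_j)+\sum_i(\partial_y\mu_{i1})\bar E(y_i,z) \]
lies in the $F'$-span of $\bar E(Y_3,Z_3)$.
Define $Y_0$ by the equations $\partial_y\mu_{i1}=0$ and $Z_0$ by the equations $\partial_z\mu_{1j}=0$.
Each system amounts to at most $\sigma$ linear equations over $F$.
For $y\in Y_0$ and $z\in Z_0$, the vector $\bar E(y,z)$ lies in the $F'$-span of $\bar E(Y_3,Z_3)$, and hence in $\bar E(Y_3,Z_3)$ itself.
Take $Y_1=Y_2+Y_3$ and $Z_1=Z_2+Z_3$.
\qed
\end{proof}

\begin{lemma}[Shrinking]\label{lem:shrink}
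Fix a trilinear form $G$ over a field $F$, a number $\eps>0$, and $\rho\in\{1,2\}$.
For all large $h$, the form $T=G^{\oplus h}$ has a restriction $T'$ to three subspaces of dimension at most $\eps h$ with $R_\rho(T')\ge R_\rho(T)-\eps h$.
In characteristic 0, the subspaces can be spanned by integer vectors.
\end{lemma}

\begin{proof}
Let $r$ be the largest integer less than $R_\rho(T)-\eps h$; we may assume $r\ge0$.
Let $S$ be the direct sum of $r$ copies of $z\sum_{i\le\rho}x_iy_i$.
We must arrange that $T'\not\le S$.

Let $T$ be defined on $X\times Y\times Z$ and $S$ on $X_S\times Y_S\times Z_S$.
Put $\hat X=X\oplus X_S$, and likewise $\hat Y$ and $\hat Z$, and let $D=T-S$ on $\hat X\times\hat Y\times\hat Z$.
There is a constant $g$, depending only on $G$, such that these three spaces have dimension at most $N=gh$, and fixing one argument of $T$ at a coordinate vector leaves a matrix of rank at most $g$.
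Put
\[ \delta=\frac{\eps}{4g^2},\qquad\theta=\Bigl\lceil\frac{4g}{\delta\eps}\Bigr\rceil,\qquad k=\Bigl\lfloor\frac N\theta\Bigr\rfloor+2\sigma,\qquad n=\lfloor\eps h\rfloor, \]
with $\sigma$ from Lemma~\ref{lem:saturate}.
For large $h$ we have $3k<\delta n$.

\textbf{(1)} \emph{Choosing the subspaces.}
Given $k$ vectors $\hat y_i\in\hat Y$ and $k$ vectors $\hat z_j\in\hat Z$, let
\[ K=\{\hat x\in\hat X: D(\hat x,\hat y_i,\hat z_j)=0\text{ for all }i,j\}. \]
A \emph{container} is a subspace of $X$ spanned by the projection of such a $K$ and by $2\sigma$ more vectors.
It is described by at most $3Nk$ field elements.
Call it \emph{small} if its codimension exceeds $\delta N$.

We claim that some $n$ vectors of $X$ do not all lie in any one small container.
If $|F|=q$, random vectors fail with probability at most $q^{3Nk-\delta Nn}<1$.
If $F$ is infinite, work over $\bar F$.
The pairs consisting of a description of a small container and $n$ vectors in it form a constructible set, of dimension at most $3Nk+n(\dim X-\delta N)<n\dim X$.
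So the failing $n$-tuples lie in a proper subvariety.
Some point over $F$ avoids it, and in characteristic 0 some integer point does.

Let $X'$ be the span of these $n$ vectors.
Choose $Y'$ and $Z'$ in the same way, with the roles of the arguments exchanged, and let $T'$ be the restriction of $T$ to $X'\times Y'\times Z'$.

\textbf{(2)} \emph{Enlarging one subspace.}
Suppose $T(x,y,z)=S(ux,vy,wz)$ on $X''\times Y''\times Z''$, where $X''$ has codimension at most $2\sigma$ in $X'$, and $Y''\subseteq Y$ and $Z''\subseteq Z$ are arbitrary.
Apply Lemma~\ref{lem:saturate} to
\[ E:Y''\times Z''\to\hat X^*,\qquad E(y,z)=D(\,\cdot\,,(y,vy),(z,wz)). \]
The annihilator $K$ of $E(Y_1,Z_1)$ has the form considered in (1), and it contains $(x,ux)$ for every $x\in X''$.
So its projection $X_0$, together with $2\sigma$ more vectors, spans a container that includes $X'$.
That container is not small, so $X_0$ has codimension at most $\delta N+2\sigma$ in $X$.

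Choose a linear map $u_0$ with $(x,u_0x)\in K$ for all $x\in X_0$.
Since $K$ also annihilates $E(Y_0,Z_0)$, we have $T(x,y,z)=S(u_0x,vy,wz)$ on $X_0\times Y_0\times Z_0$.
Here $Y_0$ and $Z_0$ have codimension at most $\sigma$ in $Y''$ and $Z''$.

\textbf{(3)} \emph{Gluing.}
Suppose $T'\le S$, and apply (2) to each of the three arguments in turn.
We obtain a restriction $T''\le S$ of $T$ to subspaces of codimension at most $\delta N+4\sigma$.
Each of these subspaces has a complement spanned by coordinate vectors, and restoring one coordinate vector costs at most $g$ terms.
So for large $h$,
\[ R_\rho(T)\le r+3g(\delta N+4\sigma)\le r+\eps h<R_\rho(T), \]
a contradiction.
\qed
\end{proof}

\subsection{A Constant Factor over Finite Fields}

Let $G(f,g)=fg$ be the product of polynomials over $\F_q$ with $a$ and $b$ coefficients.
Let $\tilde G\bigl((f,g),(f',g')\bigr)=fg'+f'g$.

\begin{lemma}\label{lem:poly}
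$R_2(\tilde G^{\oplus h})\ge\frac{2q-1}{2q-2}M$, where $M=(1-q^{-b})ah$.
\end{lemma}

\begin{proof}
Here $f,g,f',g'$ denote $h$-tuples of polynomials.
For uniformly random $g$, the linear map $f\mapsto fg$ has expected rank $M$.
Write
\[ fg'+f'g=\sum_{\lambda=1}^r w_\lambda\,\langle u_\lambda(f,g),v_\lambda(f',g')\rangle, \]
where the $w_\lambda$ are constant vectors and $u_\lambda,v_\lambda$ are linear maps to $\F_q^2$.
Choose a maximal set $I$ for which $f\mapsto(u_\lambda(f,0))_{\lambda\in I}$ is surjective.
Let $K$ be the kernel of this map, and put $r_0=r-|I|$.

First, choose a linear map $\phi$ with $u_\lambda(\phi g,g)=0$ for $\lambda\in I$, and set $f=\phi g$ and $g'=0$.
The rank of $f'\mapsto f'g$ is at most the number of $\lambda\notin I$ with $u_\lambda(\phi g,g)\ne0$.
Averaging over $g$ gives $M\le(1-q^{-2})r_0$.

Second, take $f\in K$, $g=0$ and $f'=0$.
The terms in $I$ vanish.
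By maximality, every other $u_\lambda$ has rank at most 1 on $K$, so its term is $w_\lambda$ times a form in $f$ times a form in $g'$.
The codimension of $K$ is $2|I|$, so averaging the rank of $f\mapsto fg'$ on $K$ gives $M-2|I|\le(1-q^{-1})r_0$.

Together these give
$r=r_0+|I|\ge\frac M2+\frac{q+1}{2q}r_0\ge\frac M2+\frac{qM}{2(q-1)}$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:factor}]
Apply Lemma~\ref{lem:shrink} to $\tilde G$, with $\rho=2$ and a small $\eta$ in place of $\eps$, to get subspaces $X',Y',Z'$.
Let $P$ and $Q$ be the projections of $X'+Y'$ to the $f$-coordinates and to the $g$-coordinates.
Our map is the restriction $T$ of $G^{\oplus h}$ to $P\times Q\times Z'$.
It has at most $5\eta h$ inputs and outputs.

Take a quadratic algorithm for $T$ with $r$ products.
For inputs $\xi,\xi'\in P\oplus Q$, the vector of outputs $T(\xi+\xi')-T(\xi)-T(\xi')$ is a combination of the $r$ forms $P_\lambda(\xi)Q_\lambda(\xi')+Q_\lambda(\xi)P_\lambda(\xi')$.
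On $X'\times Y'$, this bilinear map is the restriction of $\tilde G^{\oplus h}$ given by Lemma~\ref{lem:shrink}.
So by Lemma~\ref{lem:poly}, every division-free program for $T$ costs at least
\[ \frac{2q-1}{2q-2}(1-q^{-b})ah-\eta h. \]

For the upper bound, let $t$ be one of the inputs.
Evaluation and interpolation at $1,t,\dots,t^{a+b-2}$ give a decomposition of $G$ of length $a+b-1$.
Its coefficients can be computed with one inversion, of the Vandermonde determinant, and their number $s$ depends only on $a$ and $b$.
Taking $h$ copies and restricting them gives a decomposition of $T$ whose coefficients lie in the span of these $s$ values.
By Lemma~\ref{lem:pay}, $T$ costs at most $(a+b-1)h+5s\eta h+O_{a,b}(1)$.
Now choose $b$ large, then $a$ large, then $\eta$ small, and finally $h$ large.
\qed
\end{proof}

\section{Programs on Blocks}
\label{sec:blocks}

\subsection{Equations That Only Blocks Can Solve}

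Take unknowns $x_1,\dots,x_8$.
For each of the five triples
\[ (i,j,k)=(3,1,4),\ (2,4,5),\ (1,5,6),\ (2,1,7),\ (3,7,8), \]
take two new unknowns $y,y'$ and impose
\begin{equation}\label{eq:hua}
y\,x_i=1,\qquad y'(x_i+x_j)=1,\qquad(y-y')(x_i+x_k)=1.
\end{equation}
Finally, take one more unknown $y_0$ and impose $y_0(x_6-x_8)=1$.
This is a system of 16 equations in 8 unknowns of type $x$ and 11 of type $y$.

\begin{lemma}\label{lem:system}
The system has no solution in a field.
There is a fixed program that, for every field and every $m\ge2$, computes a solution from two generic $m\times m$ matrices $s$ and $t$.
\end{lemma}

\begin{proof}
In a field, \eqref{eq:hua} forces $x_j\ne0$ and $x_k=x_i^2/x_j$.
So $x_6$ and $x_8$ both equal $x_1x_3^2/x_2^2$, and the last equation fails.

For matrices, put $x_1=1$, $x_2=s^{-1}$ and $x_3=t$.
For each triple put $x_k=x_ix_j^{-1}x_i$, $y=x_i^{-1}$ and $y'=(x_i+x_j)^{-1}$.
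Then~\eqref{eq:hua} holds, because
\[ y-y'=x_i^{-1}x_j(x_i+x_j)^{-1},\qquad x_i+x_k=(x_i+x_j)x_j^{-1}x_i. \]
Put $y_0=(x_6-x_8)^{-1}$, where $x_6-x_8=st^2s-ts^2t$.

The pairs of invertible matrices over $\bar F$ form an irreducible variety.
So it is enough to show that each inverse exists for some such pair $s,t$.
Every $x_i$ is invertible.
The five sums $x_i+x_j$ are
\[ t+1,\quad s^{-1}+t^2,\quad1+s^{-1}t^{-2}s^{-1},\quad s^{-1}+1,\quad t+s^{-2}, \]
and they are invertible for generic scalar matrices.

For $x_6-x_8$, let $P$ be diagonal with distinct nonzero entries $p_i$, and let $C$ be the matrix of an $m$-cycle.
Choose $d_1,\dots,d_m$ with $\prod(X-d_i)=\prod(X-p_i)+1$.
The matrix $P'=\mathrm{diag}(d_i)+C$ has characteristic polynomial $\prod(X-d_i)-1$, so $P'=s^{-1}Ps$ for some $s$.
With $t=s^{-1}P$ we get $st=P$ and $ts=P'$.
Hence $x_6-x_8=PP'-P'P=PC-CP$, which has exactly one nonzero entry in each row and column.
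\qed
\end{proof}

\subsection{From the Equations to a Bilinear Map}

Write equation $j$, for $1\le j\le16$, as $w(z_j)u(a_j)=1$.
Here $u$ is the linear form whose coefficients are the unknowns of type $x$, and $w$ is the one whose coefficients are the unknowns of type $y$.
The integer vectors $a_j$ and $z_j$ each have an entry equal to 1.
Add one new coordinate to each space, with coordinate vectors $a_0$ and $z_0$, and put $u(a_0)=w(z_0)=1$.
So $a$ ranges over $F^9$ and $z$ over $F^{12}$.

For $0\le j\le16$, choose coordinate forms $\alpha_j$ and $\zeta_j$ with $\alpha_j(a_j)=\zeta_j(z_j)=1$.
Take variables $b_0,\dots,b_{16}$, and put $\bar b=b_1+\dots+b_{16}$.
Let $\phi_i(a,b)$ run through the forms
\[ \alpha_0(a)\,\bar b\qquad\text{and}\qquad\bigl(\gamma(a)-\gamma(a_j)\alpha_j(a)\bigr)b_j, \]
where $0\le j\le16$ and $\gamma$ is a coordinate form other than $\alpha_0$ and $\alpha_j$.
These $1+8+16\cdot7=121$ forms are independent.
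Their span contains $\mu(a)b_j$ for every linear form $\mu$ that vanishes at $a_0$ and $a_j$.
Define $1+11+16\cdot10=172$ forms $\psi_i(z,b)$ in the same way from the $\zeta_j$ and $z_j$.
With new variables $z_i'$ and $a_i'$, put
\[ G=G_0+\sum_iz_i'\,\phi_i(a,b)+\sum_ia_i'\,\psi_i(z,b),\qquad G_0=\sum_{j=0}^{16}\zeta_j(z)\alpha_j(a)b_j. \]
The three arguments of $G$ are $(a,a')$, $b$ and $(z,z')$.

\begin{lemma}\label{lem:upper}
Every solution of the system in a matrix ring gives a decomposition of $G$ of length 294 over that ring, in which the forms in $b$ have integer coefficients.
All other coefficients are fixed integer combinations of the 108 products of a coefficient of $w$ with a coefficient of $u$.
\end{lemma}

\begin{proof}
Treat the variables as commuting with all coefficients.
Write $\equiv$ for equality up to terms $\eta(z)\phi_i$ and $\xi(a)\psi_i$, where $\eta$ and $\xi$ are linear forms with coefficients of the stated kind.
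Because $\alpha_0\bar b$ is one of the $\phi_i$ and $\zeta_0\bar b$ is one of the $\psi_i$, we have $wu\bar b\equiv(w-\zeta_0)(u-\alpha_0)\bar b$.

For $j\ge1$, the form $u-\alpha_0-u(a_j)\alpha_j$ vanishes at $a_0$ and $a_j$, and similarly for $w$.
Therefore
\[ (w-\zeta_0)(u-\alpha_0)b_j\equiv w(z_j)u(a_j)\,\zeta_j\alpha_jb_j=\zeta_j\alpha_jb_j. \]
In the same way $wub_0\equiv\zeta_0\alpha_0b_0$.
Adding these gives $wu(b_0+\bar b)=G_0+\sum\eta_i\phi_i+\sum\xi_i\psi_i$ for suitable $\eta_i$ and $\xi_i$.
So
\[ G=wu(b_0+\bar b)+\sum_i(z_i'-\eta_i)\phi_i+\sum_i(a_i'-\xi_i)\psi_i. \]
Each $\phi_i$ and $\psi_i$ is a product of two integer forms, so this is a decomposition with $1+121+172$ terms.
\qed
\end{proof}

\begin{lemma}\label{lem:lower}
Over every field, $G^{\oplus h}$ has rank at least $(294+\frac1{45})h$.
\end{lemma}

\begin{proof}
Take a decomposition of length $r$.
We proceed in three steps.

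\textbf{(1)} \emph{Substitution.}
The coefficients of the $172h$ variables $a'$ are independent forms.
So there are $172h$ terms whose forms in $(a,a')$ have independent $a'$-parts.
Replace the variables $a'$ by linear forms in the variables $a$ so that these terms vanish.
The coefficients of the variables $z'$ are unchanged.
So in the same way we can remove $121h$ further terms, by replacing the $z'$ by linear forms in the $z$.

The remaining $n=r-293h$ terms decompose a form that differs from $G_0^{\oplus h}$ only by multiples of the forms $\phi_i$ and $\psi_i$ of the various copies.

\textbf{(2)} \emph{Matrix identities.}
For $a\in F^9$, let $D(a)$ be the $n\times n$ diagonal matrix that holds the values of the remaining $a$-forms at $(a,\dots,a)$.
For $\beta\in F^{17}$, let $V(\beta)$ be the $h\times n$ matrix whose row $i$ holds the values of the $b$-forms at $\beta$ placed in copy $i$, with zeros in the other copies.
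Define the $n\times h$ matrix $W(z)$ in the same way from the $z$-forms, column by column.
If all $\phi_i(a,\beta)$ and $\psi_i(z,\beta)$ vanish, then
\[ V(\beta)D(a)W(z)=G_0(a,\beta,z)\,I_h. \]

Let $\beta_0,\dots,\beta_{16}$ be the coordinate vectors of $F^{17}$.
The condition holds for $(a_j,\beta_j,z_j)$ with $j\ge0$, and for $(a_0,\beta_j-\beta_1,z_0)$ with $j\ge1$.
Writing $V_j=V(\beta_j)$, $D_j=D(a_j)$ and $W_j=W(z_j)$, we get
\[ V_jD_jW_j=I_h\quad(j\ge0),\qquad(V_j-V_1)D_0W_0=0\quad(j\ge1). \]

Put $\delta=n-h\ge0$, and let $j\ge1$.
The matrix $D_0W_0$ has rank $h$, so $V_j-V_1$ has rank at most $\delta$.
The matrix $W_jV_jD_j$ is idempotent of rank $h$, so $I_n-W_jV_1D_j$ has rank at most $2\delta$.
Also, $D_j$ has at most $\delta$ zeros on its diagonal.

\textbf{(3)} \emph{A solution in $F$.}
Discard the at most $16\delta$ indices at which one of $D_1,\dots,D_{16}$ vanishes.
On the remaining principal submatrices, $D_j^{-1}$ differs from $W_jV_1$ by a matrix of rank at most $2\delta$.

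Let $j,j',j''$ number the three equations in one instance of~\eqref{eq:hua}.
Then $z_{j''}=z_j-z_{j'}$, so $W_{j''}=W_j-W_{j'}$.
Hence the diagonal matrix $D_j^{-1}-D_{j'}^{-1}-D_{j''}^{-1}$ has at most $6\delta$ nonzero entries.
Discard those indices too, for each of the five triples.

Suppose an index $\lambda$ remains.
Choose the unknowns of type $x$ so that $u(a_j)=(D_j)_{\lambda\lambda}$ for all $j\ge1$, which is possible because $D$ is linear.
Each unknown of type $y$ is by itself the left factor of exactly one equation $j$; give it the value $1/u(a_j)$.
This satisfies eleven equations, and the other five hold because $\lambda$ was not discarded.
That contradicts Lemma~\ref{lem:system}.
So every index was discarded, and $h+\delta\le46\delta$.
Thus $r=294h+\delta\ge(294+\frac1{45})h$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:blocks}]
Apply Lemma~\ref{lem:shrink} to $G$ with $\rho=1$.
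By Lemma~\ref{lem:lower}, the resulting map $T'$ has rank $R\ge(294+\frac1{45}-\eps)h$.
It has at most $3\eps h$ inputs and outputs.

The program takes two of its input blocks as $s$ and $t$, solves the system by Lemma~\ref{lem:system}, and computes the 108 values of Lemma~\ref{lem:upper}.
This costs $O(1)$, and it is defined on generic blocks of every size $m\ge2$.
Restricting $h$ copies of the decomposition in Lemma~\ref{lem:upper} gives a decomposition of $T'$ to which Lemma~\ref{lem:pay} applies.
The total cost is at most $(294+324\eps)h+O(1)$.

Since $294/(294+\frac1{45})=1-\frac1{13231}$, the bound follows for small $\eps$ and all large $h$.
In characteristic 0, the subspaces have integer bases, so all coefficients and constants are integers.
\qed
\end{proof}

\section{Sources and Contributions}

\subsection{The Literature Used}

Our program model is that of Rudich and Rousseau~\cite{rr}, with constants loaded as in~\cite{hk} and with inversion added.
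The last step of Lemma~\ref{lem:shrink} uses the construction behind their glue theorem.

Brockett and Dobkin showed that thin matrix products can have rank close to the size of their largest matrix~\cite{bd}.
Over every field, Yang proved the lower bound $(\ell+2)p+\ell-3$ on the rank of our format, for $p\ge\ell\ge4$~\cite{yang}.
Lemma~\ref{lem:rank} uses Petridis's proof of Pl\"unnecke's inequality~\cite{petridis}, which Lecouvey carried over to subspaces~\cite{lecouvey}.
The passage from quadratic algorithms to rank is a substitution argument of the kind used by Ja'Ja'~\cite{jaja}.
Averaging over a finite field, as in Lemma~\ref{lem:poly}, is standard~\cite{shpilka}, and the decomposition of the polynomial product is Toom's~\cite{toom}.

Restrictions that keep a tensor's rank high were studied by Karam~\cite{karam} and, for related notions of rank, by Bri\"et and Castro-Silva~\cite{bcs}.
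They restrict to subsets of the coordinates.
The idea of covering many objects by a few containers with short descriptions goes back to Kleitman and Winston~\cite{kw}.

Equations~\eqref{eq:hua} are a form of Hua's identity~\cite{hua}.
Encoding equations in a tensor by attaching rank-one slices follows H\aa stad~\cite{hastad} and Shitov~\cite{shitov}.
Equations with only noncommutative solutions play a similar role in the theory of matroid representations~\cite{kpy}.

\subsection{What Is New}

To our knowledge, the three separations are new.
The ideas that make them possible are the interpolation scheme of Section~\ref{sec:mm}, whose constants have degree only $O(\log^2\ell)$, the shrinking lemma, and a bilinear map whose noncommuting constants all act on one side.

\section{Results}

Table~\ref{tab:results} collects the bounds.
In its last two rows, $r$ is the cost of our program and $\eps>0$ is arbitrary.

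\begin{table}[!htb]
\centering
\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|l|l|l|l}
\hline
constants & inputs & problem & no division, at least & with division\\
\hline
$\F_q$ & numbers & $2\times\ell$ by $\ell\times p$ & $(\ell+\frac12\ell^{1/q})p$ & $(\ell+O(\log^3\ell))p$\\
$\Z$ & blocks & $2\times\ell$ by $\ell\times p$ & $(\ell+\sqrt\ell)p$ & $(\ell+O(\log^3\ell))p$\\
$\F_q$ & numbers & Section~\ref{sec:restricted} & $(\frac{2q-1}{2q-2}-\eps)r$ & $r$\\
any field & blocks & Section~\ref{sec:blocks} & $(1+\frac1{14000})r$ & $r$\\
\hline
\end{tabular}
\caption{Costs with and without division. The upper bounds in the first two rows assume $p\ge\ell16^\ell$. For numbers over an infinite field, the two optimal costs are always equal~\cite{strassen73}.}
\label{tab:results}
\end{table}

\section{Conclusion}

Rank does not bound the cost of programs that can divide.
Among the four combinations of a finite or infinite field with numbers or blocks, Strassen's is the only one in which division never helps to compute a bilinear map.
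Over finite fields, and for integer constants on blocks, division helps even for rectangular matrix multiplication.

We have not shown that division helps for square matrices, and the maps in Theorems~\ref{thm:factor} and~\ref{thm:blocks} are not full matrix products.
In particular, the bounds of 22 and 23 for $3\times3$ grids may still hold when inversions are allowed.
A proof of that cannot come from a reduction to rank that is valid for all formats.

\end{document}
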